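# Semi-Markov Adaptive Critics for Blackwell and $n$-Discount Optimality, with Sharp Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive (actor) critics solve sequential decision problems by simulation, without transition probabilities. For semi-Markov decision processes (SMDPs) under average reward, the adaptive critic of Kulkarni, Gosavi, Murray and Grantham assumes regular Markov chains and needs an artificial discount factor above an unknown threshold. We present an adaptive critic that needs neither and attains a stronger form of optimality. We consider finite SMDPs that are communicating, or whose simulator can be restarted, and whose rewards satisfy a moment condition of some order above one. With a step-size schedule that does not depend on the model, the algorithm converges with probability 1 to a Blackwell optimal policy whenever one exists. This requires no moment of the transition times. If the times have $n+2$ moments and the rewards have a matching moment, the policy is eventually $n$-discount optimal, whether or not a Blackwell optimal policy exists. The case $n=-1$ is average optimality. In both results, the schedule can be chosen so that the error probability after $k$ transitions is eventually below $\exp(-k/\omega(k))$, for any prescribed $\omega$ increasing to infinity. We also show that no algorithm can learn $n$-discount optimal policies under a weaker moment condition on the times. For Blackwell optimality, no algorithm can handle all integrable rewards or attain an exponential rate in every model.

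**Keywords:** adaptive critics, actor critics, semi-Markov, Blackwell optimality, heavy tails, reinforcement learning.

## 1 Introduction

In a Markov decision process (MDP), a controller chooses an action in each state and collects rewards. In a semi-Markov decision process (SMDP), each transition also takes a random amount of time. Such models arise in maintenance, queueing and revenue management, where the system is often easier to simulate than to describe by transition probabilities. Reinforcement learning (RL) is designed for this situation.

Kulkarni et al. [1] proposed an adaptive critic for average-reward SMDPs. Their main result, Theorem 2 of [1], asserts convergence with probability 1 to an average optimal policy. It assumes that all Markov chains are regular and that rewards and times are fixed functions of the transition. It also needs an artificial discount factor above a threshold $\bar\lambda$ (their Assumption A1). The threshold depends on the unknown model and must be guessed.

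Average optimality is also a coarse goal, since it ignores any finite loss. The classical refinements are $n$-discount optimality and Blackwell optimality [2, 3, 4]. A Blackwell optimal policy is optimal at all sufficiently small interest rates. In an MDP, a finite order $n$ already captures this property [3]. In an SMDP, the order needed cannot be bounded in terms of the number of states. If the times are heavy-tailed, the series expansion behind these orders breaks down.

In this paper, we retain the Boltzmann actor, the temporal-difference critic and the fast-actor ordering of [1]. We replace the guessed discount factor by a sweep over real-time discount rates. Our main result, Theorem 1, concerns finite SMDPs that are communicating or can be restarted, under a reward moment condition of order $1+\kappa$ for some $\kappa>0$. For suitable model-independent step sizes, it shows the following.

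* The algorithm converges with probability 1 to a Blackwell optimal policy whenever one exists, even if the transition times have infinite mean. It also estimates the Blackwell discount threshold consistently.
* With $n+2$ moments of the times and a matching reward moment, its policy is eventually $n$-discount optimal. The algorithm is not told $n$.
* In both cases, the error probability can be made eventually smaller than $\exp(-k/\omega(k))$, for any prescribed $\omega\uparrow\infty$.

Theorems 2 and 3 show that the moment conditions, and the rate for Blackwell optimality, are sharp for all learning rules. One consequence is a reversal. Under our standing assumptions, a Blackwell optimal policy can be learned whenever it exists. The same is false for every weaker criterion in the $n$-discount hierarchy.

The closest earlier results are [5] and [6]. Yu, Wan and Sutton [5] prove convergence of a Q-learning algorithm for weakly communicating SMDPs under average reward, assuming finite second moments of times and rewards. Boone and Tuynman [6] identify optimal policies of each order in MDPs, with vanishing error probability, from an estimated model. We know of no earlier learning guarantee for Blackwell optimality in SMDPs with general transition times, and of no earlier form of Theorem 2.

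Section 2 describes the model and the optimality criteria. Section 3 presents the algorithm, and Section 4 proves its convergence. Section 5 establishes sharpness, and Section 6 concludes.

## 2 SMDPs and RL

We first describe discounted rewards and then let the discount rate tend to zero.

### 2.1 SMDP Bellman equation

Let $\mathcal S$ be the finite state set and $\mathcal A(i)$ the finite action set in state $i$. Write $|\mathcal A|=\max_i|\mathcal A(i)|$. A policy $d$ assigns an action $d(i)$ to each state. The symbol $\|\cdot\|$ denotes the maximum norm.

Choosing $a$ in $i$ produces a next state $j$, a transition time $t\in[0,\infty)$ and a reward stream $R$. Given the past, their joint law depends only on $(i,a)$. The stream is a finite signed measure on $[0,t]$, and $R(ds)$ is paid $s$ time units after the decision. Lump sums and reward rates are special cases. Let $|R|$ be the total variation measure, and put
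$$X=\sup_{s\ge0}\frac{|R|([0,s])}{1+s}.$$

**Assumption C1:** There is $\kappa>0$ such that $\Pr(t>0)>0$ and $E[X^{1+\kappa}]<\infty$ for every pair $(i,a)$.

**Assumption C2:** Either the SMDP is communicating (each state can be reached from each other state under some policy), or the simulator is restarted in a uniformly drawn state after every $|\mathcal S|$-th transition.

Bounded lump sums and bounded reward rates make $X$ bounded, whatever the law of $t$. With restarts, any multichain structure is allowed.

For a discount rate $\theta\in(0,1]$, define
$$r_\theta=\int e^{-\theta s}R(ds),\qquad \bar r_\theta(i,a)=E[r_\theta],\qquad p_\theta(i,a,j)=E[e^{-\theta t};\ \text{next state}=j].$$
Let $c_0=\min_{i,a}(1-E[e^{-t}])>0$. Integration by parts, and concavity of $1-e^{-\theta t}$ in $\theta$, give
$$|r_\theta|\le X(1+1/\theta),\qquad \sum_jp_\theta(i,a,j)\le1-c_0\theta.\tag{1}$$
The value of $d$ is $J^d_\theta=(I-p^d_\theta)^{-1}\bar r^d_\theta$, where the superscript selects the action $d(i)$ in row $i$. By (1), the usual contraction theory applies [7]. The optimal value $J^*_\theta=\max_dJ^d_\theta$ is attained by one policy in all states. The Bellman equation says that the gaps
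$$g_\theta(i,a)=J^*_\theta(i)-\bar r_\theta(i,a)-\sum_jp_\theta(i,a,j)J^*_\theta(j)$$
satisfy $\min_ag_\theta(i,a)=0$ for all $i$. The gaps are continuous in $\theta>0$ by dominated convergence.

Since $J^*_\theta-J^d_\theta=(I-p_\theta^d)^{-1}g^d_\theta$, a policy is optimal at rate $\theta$ exactly when $g^d_\theta=0$. Moreover,
$$\|J^*_\theta-J^d_\theta\|\le\|g^d_\theta\|/(c_0\theta).\tag{2}$$

### 2.2 Long-run average reward and its refinements

**Definition 1** *For an integer $n\ge-1$, a policy $d$ is $n$-discount optimal if $\theta^{-n}\|J^*_\theta-J^d_\theta\|\to0$ as $\theta\downarrow0$. It is Blackwell optimal if $J^d_\theta=J^*_\theta$ for all sufficiently small $\theta$.*

A Blackwell optimal policy is $n$-discount optimal for every $n$. Define
$$u(i,a)=\inf\big(\{\theta\in(0,1):g_\theta(i,a)>0\}\cup\{1\}\big),\qquad\bar\theta=\min_i\max_au(i,a).\tag{3}$$
A policy $d$ is Blackwell optimal exactly when $u(i,d(i))>0$ for all $i$. Such a policy therefore exists exactly when $\bar\theta>0$. In that case, $\bar\theta$ is the largest $\theta_0\le1$ for which one policy is optimal throughout $(0,\theta_0)$. The number $e^{-\bar\theta}$ is the real-time counterpart of $\bar\lambda$ in [1].

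The next condition is used only where stated.

**Condition M$_n$:** For every pair, $E[t^{n+2}]<\infty$ and $E\int(1+s)^{n+1}|R|(ds)<\infty$.

For bounded $X$, the second requirement follows from the first. Condition M$_{-1}$ asks only for finite mean times and finite mean absolute rewards.

The following two lemmas are versions of classical facts [2, 4]. We prove the forms that we need.

**Lemma 1** *Under C1 and M$_n$, each $J^d_\theta$ equals a vector of rational functions of $\theta$ plus $o(\theta^n)$. If $d$ is not $n$-discount optimal, there is $c>0$ with $\|J^*_\theta-J^d_\theta\|\ge c\theta^n$ for all small $\theta$.*

**Proof** Let $\tilde p$ and $\tilde r$ be the Taylor polynomials at zero of $p^d_\theta$ and $\bar r^d_\theta$, of degrees $n+2$ and $n+1$. By dominated convergence, the remainders are $o(\theta^{n+2})$ and $o(\theta^{n+1})$. By (1), both $J^d_\theta$ and $(I-\tilde p)^{-1}$ are $O(1/\theta)$. The vector $\tilde J=(I-\tilde p)^{-1}\tilde r$ is rational, and
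$$J^d_\theta-\tilde J=(I-\tilde p)^{-1}\big[\bar r^d_\theta-\tilde r+(p^d_\theta-\tilde p)J^d_\theta\big]=o(\theta^n).$$
Hence $\theta^{-n}(J^{d'}_\theta(i)-J^d_\theta(i))$ has a limit in $[-\infty,\infty]$ for all $d'$ and $i$. If $d$ is not $n$-discount optimal, one of these finitely many limits is positive. ∎

Under M$_{-1}$, the limit $\rho_d(i)=\lim_{\theta\downarrow0}\theta J^d_\theta(i)$ therefore exists. It is the long-run average reward. Put $\rho^*(i)=\max_d\rho_d(i)$. Then $(-1)$-discount optimality means $\rho_d=\rho^*$.

This agrees with the ratio definition in [1]. Suppose the chain $p^d_0$ has a single recurrent class, with stationary law $\nu$. Since $\rho_d=p_0^d\rho_d$, the vector $\rho_d$ is constant. Letting $\theta\downarrow0$ in $\nu(p^d_0-p^d_\theta)J^d_\theta=\nu\bar r^d_\theta$ shows that this constant is the stationary mean reward divided by the stationary mean time.

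**Lemma 2** *Assume C1. If, for some $c>0$, $E[e^{ct}]$ and $E\int e^{cs}|R|(ds)$ are finite for all pairs, then a Blackwell optimal policy exists.*

**Proof** The functions $p_\theta$ and $\bar r_\theta$ are analytic near zero, so every $J^d_\theta$ is meromorphic there. Each difference $J^d_\theta(i)-J^{d'}_\theta(i)$ thus has constant sign, possibly zero, for small $\theta>0$. Some policy is optimal along a sequence $\theta\downarrow0$, and it is then optimal for all small $\theta$. ∎

## 3 Adaptive Critics

Adaptive critics go back to Barto, Sutton and Anderson [8] and Werbos [9]. Konda and Borkar [10] analyzed versions in which the actor moves more slowly than the critic. The opposite ordering is used in [1], and was studied for discounted MDPs by Bhatnagar, Borkar and Guin [11]. We use that ordering and prove the required estimates directly.

Recent average-reward RL includes [5], the rates for options in [12], and the treatment of multichain MDPs in [13]. For Blackwell optimality in MDPs, see [6], the identification results for deterministic transitions in [14], and the bounds on the discount threshold in [15].

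Subsection 3.1 explains the design of our algorithm, and Subsection 3.2 lists its steps.

### 3.1 Semi-Markov adaptive critics

The feedback in [1] is $r-\rho t+\lambda V(j)-V(i)$. Its mean depends on $t$ only through $E[t]$, which is too little information for our purpose. Consider one state and two actions, each paying 1 immediately. Let the first take time 1, and let the second take time $1/2$ or $3/2$ with equal probability. Their mean feedbacks coincide. Yet $J_\theta=1/(1-E[e^{-\theta t}])$ is larger for the second action, by an amount tending to $1/8$.

We therefore discount in real time, as in [16], and use the feedback
$$r_\theta+e^{-\theta t}V(j)-V(i).$$

Letting $\theta$ tend to zero is the classical way to approach Blackwell optimality. For general times, however, we have no bound on how fast a positive gap can vanish with $\theta$. Our algorithm revisits a whole grid of rates with increasing precision. For each pair, it stores the smallest rate at which that action was found inferior.

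An action that is not Blackwell optimal is inferior at arbitrarily small *fixed* rates, and each of these gaps is eventually detected. Its stored rate thus tends to zero. The stored rate of a Blackwell optimal action stays away from zero. The underlying principle of testing a countable union of closed hypotheses is due to Cover [17] and Dembo and Peres [18].

### 3.2 Steps in algorithm

The algorithm works in epochs $m=1,2,\dots$. Epoch $m$ has an integer $\ell\ge2$, an actor bound $q>0$, and step sizes $\alpha$ and $\beta$. We suppress the index $m$ and write
$$N=2^m,\qquad K=N\alpha,\qquad L=N\beta,\qquad\varepsilon=e^{-q}.$$
Let $[x]_b$ denote the projection of $x$ on $[-b,b]$.

**Step 1.** Set $m=1$. Choose any policy $d$ and any initial state.

**Step 2.** Set $U(i,a)=1$ for all pairs. For $\theta=\frac{\ell-1}{\ell},\frac{\ell-2}{\ell},\dots,\frac1\ell$, in this order, perform one *run*. A run sets $V$, $P$ and $G$ to zero, repeats Steps 3–5 a total of $2N$ times, and ends with Step 6. After the last run, go to Step 7.

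**Step 3.** In the current state $i$, draw $a$ with probability $\exp(P(i,a))/\sum_b\exp(P(i,b))$. Observe $j$, $t$ and $R$, and compute
$$\delta=[r_\theta]_L+e^{-\theta t}V(j)-V(i).$$

**Step 4.** Update the actor and the critic:
$$P(i,a)\leftarrow[P(i,a)+\alpha\delta]_q,\qquad V(i)\leftarrow V(i)+\beta\delta.$$

**Step 5.** If this is one of the last $N$ transitions of the run, set $G(i,a)\leftarrow G(i,a)+\delta+\varepsilon$. Move to $j$, or to the restart state if a restart is due.

**Step 6.** For each pair with $G(i,a)<0$, set $U(i,a)\leftarrow\theta$. We say that this pair is *rejected* at $\theta$.

**Step 7.** In each state with $U(i,d(i))\le\frac12\max_aU(i,a)$, replace $d(i)$ by a maximizer of $U(i,\cdot)$. Report $d$, together with
$$\hat\theta=\min_i\max_aU(i,a),\qquad\rho(i)=V(i)/\ell.$$
Increase $m$ by one and return to Step 2.

The algorithm stores $O(|\mathcal S||\mathcal A|)$ numbers and estimates no transition probabilities. Its parameters must satisfy the following condition.

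**Assumption C3:** The sequences $\ell,\ 1/\varepsilon,\ L,\ K,\ N$ are nondecreasing in $m$ and tend to infinity. Each eventually exceeds every fixed power of its predecessor in this list.

For an example, let $f(x)=\exp(\sqrt{\log x})$. Take any nondecreasing $K_m\to\infty$ with $2\le K_m\le m+1$, and set
$$L=f(K),\qquad1/\varepsilon=f(L),\qquad\ell=\lceil f(1/\varepsilon)\rceil.\tag{4}$$

## 4 Algorithm Convergence

Assume C1–C3 throughout this section. All inequalities below are asserted for $m\ge m_0$, where $m_0$ depends only on the SMDP and the schedule. Constants $c,C>0$ depend only on the SMDP. Comparisons among $\ell$, $1/\varepsilon$, $L$, $K$ and $N$ follow from C3.

We first analyze one run, with $\theta\in[1/\ell,1)$ and an arbitrary initial state. Number its transitions $s=0,\dots,2N-1$, and let $V_s$ and $P_s$ be the values before transition $s$. Let $\chi_s(i,a)$ indicate that this transition uses $(i,a)$. Let $\pi_s(i,a)$ be the probability of that event given the history, including the current state $i_s$. Define
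$$A_s(i,a)=E\big[[r_\theta]_L\mid i,a\big]+\sum_jp_\theta(i,a,j)V_s(j)-V_s(i),\qquad y_s=V_s-J^*_\theta.$$

Since $\beta\le1$, each update increases $\|V\|$ by at most $\beta L$. Thus $\|V_s\|\le2L^2$, and
$$|\delta_s|+\varepsilon\le L^3,\qquad|A_s(i,a)|+\varepsilon\le L^3.\tag{5}$$
By (1), both $\|J^*_\theta\|$ and the gaps are at most $C\ell^2$. Clipping changes a mean reward by at most
$$L^{-\kappa}E|r_\theta|^{1+\kappa}\le C\ell^{1+\kappa}L^{-\kappa}\le\varepsilon^2.$$
Consequently,
$$\Big|A_s(i,a)+g_\theta(i,a)+y_s(i)-\sum_jp_\theta(i,a,j)y_s(j)\Big|\le\varepsilon^2.\tag{6}$$
Put $\sigma=\varepsilon^{2|\mathcal S|+3}$.

**Lemma 3** *With probability at least $1-C\exp(-N/K^5)$, the following hold for every pair, every interval $I$ of transitions in the run, and $z\in\{0,\varepsilon\}$:*
$$\Big|\sum_{s\in I}\big[\chi_s(i,a)(\delta_s+z)-\pi_s(i,a)(A_s(i,a)+z)\big]\Big|\le\frac N{K^2},\tag{7}$$
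$$\sum_{s\in I}\pi_s(i,a)\ge\sigma|I|-\frac N{K^2}.\tag{8}$$

**Proof** We use the maximal Azuma–Hoeffding inequality. If a martingale $M$ starts at zero and has increments bounded by $b$, then
$$\Pr\Big(\max_{s\le T}|M_s|\ge x\Big)\le2e^{-x^2/(2Tb^2)}.$$
The terms in (7) are martingale differences bounded by $2L^3$. Taking $T=2N$ and $x=N/(2K^2)$ gives (7), with exponent $N/(64K^4L^6)\ge N/K^5$.

For (8), divide the run into blocks of $|\mathcal S|+1$ transitions. Every action is always selected with probability at least $\varepsilon^2/|\mathcal A|$. Given the history at the start of a block, the block therefore visits $i$ with probability at least $c\varepsilon^{2|\mathcal S|}$. In the communicating case, this follows by taking a shortest path to $i$. In the other case, the block contains a restart.

Apply the inequality, with $x=N/(4K^2)$, to the indicators of these visits minus their conditional means. An interval $I$ contains at least $|I|/(|\mathcal S|+1)-2$ complete blocks. Except with probability $2\exp(-N/(64K^4))$, every $I$ thus contains at least $c\varepsilon^{2|\mathcal S|}|I|-N/K^2$ visits to $i$. Each visit contributes at least $\varepsilon^2/|\mathcal A|$ to the sum in (8). A union bound over pairs finishes the proof. ∎

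Call a run *good* if (7) and (8) hold. The next two lemmas are deterministic statements about good runs. Put $h=\lceil N/\sqrt K\rceil$.

**Lemma 4** *In a good run, for $s\ge h$,*
$$A_s(i,a)\ge\varepsilon^2\ \Rightarrow\ P_s(i,a)\ge q-1,\qquad A_s(i,a)\le-\varepsilon^2\ \Rightarrow\ P_s(i,a)\le-q+1.$$

**Proof** We prove the first implication; the second is symmetric. In $h$ transitions, $V$ changes by at most $\beta hL^3\le2L^4/\sqrt K\le\varepsilon^2/4$. Hence $A_w(i,a)\ge\varepsilon^2/2$ for $s-h\le w\le s$.

Suppose $P_v(i,a)=q$ for some $v\in[s-h,s]$, and take the last such $v$. The upper projection is inactive from $v$ to $s$. By (7),
$$P_s(i,a)\ge q-\alpha N/K^2=q-1/K.$$
If there is no such $v$, the upper projection is inactive on the whole interval. Then (7) and (8) give
$$P_s(i,a)\ge-q+\tfrac12\varepsilon^2\sigma\sqrt K-2/K>q,$$
which is impossible. ∎

**Lemma 5** *In a good run, $\|y_s\|\le\varepsilon^{3/2}$ for $N\le s\le2N$. A pair with $g_\theta(i,a)=0$ is not rejected, and a pair with $g_\theta(i,a)\ge2\varepsilon$ is rejected.*

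**Proof** Put $\eta=c_0/\ell$ and
$$D_s=\max\{\varepsilon^{3/2},\ \ell^3-s\sqrt L/N\}.$$
We show that $\|y_s\|\le D_s$ for all $s$. This gives the first assertion, since $\sqrt L\ge\ell^3$.

Let $\mu_s(i)$ be the average of $A_s(i,\cdot)$ under the Boltzmann probabilities in state $i$, and let $A^*_s(i)=\max_aA_s(i,a)$. By (1), (6) and the Bellman equation,
$$|A^*_s(i)+y_s(i)|\le(1-\eta)\|y_s\|+\varepsilon^2.\tag{9}$$
We claim that for $s\ge h$ and either sign $\zeta\in\{-1,1\}$,
$$\|y_s\|\le D_s\ \text{ and }\ \zeta y_s(i)>(1-\eta/2)D_s\quad\Longrightarrow\quad\zeta\mu_s(i)\le-\varepsilon^2.\tag{10}$$
For $\zeta=1$, (9) gives $\mu_s(i)\le A^*_s(i)\le-\eta D_s/2+\varepsilon^2\le-\varepsilon^2$.

For $\zeta=-1$, (9) gives $A^*_s(i)\ge\eta D_s/3\ge\varepsilon^2$. By Lemma 4, a maximizing action has probability at least $1/(3|\mathcal A|)$. Each action with $A_s(i,a)\le-\varepsilon^2$ has probability at most $e^{2-2q}\le8\varepsilon^2$. Also, $|A_s(i,a)|\le3\ell^3$ by (6). Therefore
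$$\mu_s(i)\ge\frac{\eta D_s}{9|\mathcal A|}-\varepsilon^2-24|\mathcal A|\ell^3\varepsilon^2\ge\varepsilon^2,$$
because $\eta D_s\ge c_0\varepsilon^{3/2}/\ell$. This proves (10).

For $s\le h$, we have $\|y_s\|\le C\ell^2+1\le D_s/2$. Suppose that $s>h$ is the first time with $\|y_s\|>D_s$, and choose $i$ and $\zeta$ with $\zeta y_s(i)>D_s$. Let $v\in[h,s)$ be the last time with $\zeta y_v(i)\le(1-\eta/2)D_v$.

Then (10) applies at every time strictly between $v$ and $s$. By (8), state $i$ is visited at least $\sigma(s-v-1)-N/K^2$ times in that interval. Bound transition $v$ by (5), and apply (7) to each action in state $i$. This yields
$$\begin{aligned}\zeta y_s(i)&\le(1-\eta/2)D_v+\beta L^3-\beta\varepsilon^2\big[\sigma(s-v-1)-N/K^2\big]+\beta|\mathcal A|N/K^2\\&\le(1-\eta/2)D_v-\beta\varepsilon^2\sigma(s-v)+1/K.\end{aligned}$$
Now $\eta D_v/2\ge1/K$ and $\beta\varepsilon^2\sigma\ge\sqrt L/N$. Hence
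$$\zeta y_s(i)\le D_v-(s-v)\sqrt L/N\le D_s,$$
a contradiction.

Finally, for $s\ge N$, (6) gives $|A_s(i,a)+g_\theta(i,a)|\le\varepsilon/2$. If the gap is zero, (7) and (8) imply
$$G(i,a)\ge\tfrac\varepsilon2(\sigma N-N/K^2)-N/K^2>0.$$
If the gap is at least $2\varepsilon$, the same estimate holds for $-G(i,a)$. ∎

We can now state the main theorem. Let $d^k$ be the policy held after $k$ transitions in total.

**Theorem 1** *Let a finite SMDP satisfy Assumptions C1 and C2, and let the schedule satisfy C3.*

*(a) With probability 1, $\hat\theta\to\bar\theta$.*

*(b) If a Blackwell optimal policy exists, then with probability 1, $d^k$ is eventually constant and Blackwell optimal.*

*(c) If M$_n$ holds for some $n\ge-1$, then with probability 1, $d^k$ is $n$-discount optimal for all large $k$, and $\rho(i)\to\rho^*(i)$ for every $i$.*

*(d) Under the hypothesis of (b), or of (c), the probability that $d^k$ lacks the corresponding optimality is at most $\exp(-k/K_m^7)$ for all large $k$. Here $m$ is the epoch in progress. For any positive nondecreasing $\omega(k)\to\infty$, the schedule can be chosen, independently of the SMDP, so that this bound is eventually at most $\exp(-k/\omega(k))$.*

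**Proof** Let $\Gamma_m$ be the event that all runs in epoch $m$ are good. Lemma 3 gives
$$\Pr(\Gamma_m^c)\le\exp(-N_m/K_m^6).\tag{11}$$
These bounds are summable. With probability 1, $\Gamma_m$ therefore holds for all large $m$.

We first show that there are deterministic numbers $\xi_m\downarrow0$ such that, on $\Gamma_m$, the final table of epoch $m$ satisfies
$$u(i,a)\le U(i,a)\le u(i,a)+\xi_m.\tag{12}$$
The entry $U(i,a)$ is the smallest rate at which the pair was rejected, or 1 if there is none. By Lemma 5, rejection implies a positive gap, which gives the left inequality.

The right inequality is trivial if $u(i,a)=1$. Otherwise, fix $x>0$. By (3) and continuity, the gap is bounded below by a positive constant on some open subinterval of $(0,\min\{1,u(i,a)+x\})$. For large $m$, the grid meets this interval and $2\varepsilon$ is below that constant. Lemma 5 then gives $U(i,a)<u(i,a)+x$. This proves (12), and (a) follows.

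For (b), put $u^*(i)=\max_au(i,a)\ge\bar\theta>0$. Step 7 always ensures that
$$U(i,d(i))>\tfrac12\max_aU(i,a).\tag{13}$$
On $\Gamma_m$, (12) and (13) imply $u(i,d(i))\ge\bar\theta/2-\xi_m$. This is positive for large $m$, so $d$ is Blackwell optimal.

To see that $d$ stabilizes, consider a time after which all runs are good and $\xi_m<\bar\theta/4$. If an action $a$ is installed in state $i$ after that time, then $u(i,a)\ge\frac34u^*(i)$. In every later epoch,
$$U(i,a)\ge\tfrac34u^*(i)>\tfrac58u^*(i)\ge\tfrac12\max_bU(i,b).$$
So $a$ is never replaced, and each state changes its action at most once more.

For (c), work on $\Gamma_m$ and take $\theta=1/\ell$. Every state has an action with zero gap, which is not rejected at $\theta$. Hence $\max_aU(i,a)\ge2/\ell$, and (13) shows that $(i,d(i))$ is not rejected at $\theta$. Lemma 5 and (2) give
$$\|J^*_\theta-J^d_\theta\|\le2\varepsilon\ell/c_0=o(\ell^{-n}).$$
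There are finitely many policies. By Lemma 1, $d$ must therefore be $n$-discount optimal once $m$ exceeds a deterministic bound. Lemma 5 also gives $|\rho(i)-\theta J^*_\theta(i)|\le\varepsilon^{3/2}$, and $\theta J^*_\theta(i)\to\rho^*(i)$.

For (d), we have just shown that, for large $m$, the output of epoch $m$ has the required optimality on $\Gamma_m$. While epoch $m\ge2$ is in progress,
$$2^{m-1}\le k\le8N_{m-1}\ell_m.$$
Applying (11) to epoch $m-1$ bounds the error probability by
$$\exp\big(-k/(8\ell_mK_m^6)\big)\le\exp(-k/K_m^7).$$
For the last assertion, use (4) with $K_m=\max\{2,\min\{m,\omega(2^{m-1})^{1/7}\}\}$. ∎

In the setting of [1], the chains are regular, and rewards and positive times take finitely many values. Treat each reward as a lump sum paid at the start of its transition. Then C1, C2 and every M$_n$ hold, and Lemma 2 applies. Our algorithm thus converges with probability 1 to a policy that is both average optimal and Blackwell optimal. Assumption A1 of [1] is not used.

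## 5 Sharpness of the Conditions

A *learning rule* is any procedure, possibly randomized, that selects actions from past observations and names a policy after each transition. Its memory and computation are unrestricted. All examples below have one state and two actions, so a policy is simply an action.

### 5.1 Transition times

For bounded reward rates, Theorem 1(c) needs only $E[t^{n+2}]<\infty$. The next result shows that even an arbitrarily small relaxation of this moment is too much.

**Theorem 2** *Let $n\ge-1$, and let $\varphi:(0,\infty)\to[1,\infty)$ tend to infinity. For every learning rule, there is an SMDP with bounded reward rates and $E[t^{n+2}/\varphi(t)]<\infty$ that has exactly one $n$-discount optimal policy, but in which the probability of naming that policy does not tend to 1.*

**Proof** Choose $\tau_1\ge1$ and $\tau_{l+1}\ge8\tau_l$ with $\varphi(\tau_l)\ge4^l$ for all $l$. Under either action, let $t=\tau_l$ with probability $f_l$, where
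$$f_l=c\,\tau_l^{-(n+2)}\quad(n\ge0),\qquad f_l=c\,2^l/\tau_l\quad(n=-1),$$
and $c$ normalizes. The stated moment is finite.

Put $H=n+3$ if $n\ge0$, and $H=1$ if $n=-1$. For $v=0,\dots,H-1$, let $\psi=(-1)^v\binom{H-1}{v}$ on $[v/H,(v+1)/H)$. Then
$$\int_0^1e^{-zs}\psi(s)\,ds=(1-e^{-z/H})^H/z.\tag{14}$$
Fix a sequence $x=(x_l)$ in $[-1,1]$. During a transition of length $\tau_l$, action 1 pays at rate $x_l\psi(s/\tau_l)$. Action 2 pays nothing, so $J^2_\theta=0$. With $B(\theta)=1-E[e^{-\theta t}]$, (14) gives
$$\theta^{-n}J^1_\theta=\sum_lx_lw_l(\theta),\qquad w_l(\theta)=\frac{f_l(1-e^{-\theta\tau_l/H})^H}{\theta^{n+1}B(\theta)}\ge0.$$
These weights have three properties:

1. $\sum_lw_l(\theta)$ is bounded for $\theta\in(0,1]$.
2. $w_l(\theta)\to0$ as $\theta\downarrow0$, for each $l$.
3. $\liminf_lw_l(1/\tau_l)>0$.

For $n\ge0$, we have $B(\theta)/\theta\to E[t]\in(0,\infty)$ and
$$w_l(\theta)=\frac{c\,\theta}{B(\theta)}F(\theta\tau_l),\qquad0<F(z)=\frac{(1-e^{-z/H})^H}{z^{H-1}}\le\min\{z,1/z\}.$$
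All three properties follow from the geometric spacing of the $\tau_l$.

For $n=-1$, the weights sum to one. Property 2 holds because $B(\theta)/\theta\to E[t]=\infty$. Property 3 follows from
$$B(1/\tau_l)\le\sum_{v\le l}f_v\tau_v/\tau_l+\sum_{v>l}f_v\le3f_l.$$

Suppose that $\liminf x_l\ge0$ and $\limsup x_l>0$. By properties 1 and 2, the negative terms of $\sum_lx_lw_l(\theta)$ contribute $o(1)$. By property 3, the sum has a positive upper limit. Hence action 1 is the only $n$-discount optimal policy. By symmetry, action 2 is the only one when $\limsup x_l\le0$ and $\liminf x_l<0$.

Assume that some rule succeeds, with probability tending to 1, for every sequence of these two kinds. We construct a sequence on which it fails. Start with $M_0=k_0=0$.

At stage $b\ge1$, the first $M_{b-1}$ coordinates are fixed. Continue them with one coordinate equal to 1, followed by $-1/b$ forever. Action 2 is the answer for this sequence. So there is $k_b>k_{b-1}$ at which the rule names action 2 with probability at least $3/4$. Choose $M_b>M_{b-1}+1$ with
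$$k_b\sum_{l>M_b}f_l\le1/4,$$
and fix the first $M_b$ coordinates.

The limiting sequence has lower limit 0 and upper limit 1, so its answer is action 1. Couple its model with the stage-$b$ model by using the same transition times and the same randomization. Their first $k_b$ observations agree with probability at least $3/4$. In the limiting model, the rule thus names action 2 at time $k_b$ with probability at least $1/2$, for every $b$. This is a contradiction. ∎

Formula (14) also justifies a remark in the introduction. Take $t\equiv1$ and reward rate $\psi$, for any $H\ge2$. Then $J^1_\theta$ is positive and of order $\theta^{H-2}$. The zero-reward action is $n$-discount optimal for all $n<H-2$, but it is not Blackwell optimal.

### 5.2 Rewards and the error rate

Let $t\equiv1$. Action 1 pays 1 at the start of the transition, and action 2 pays an integrable amount $Y$ at its end. Then
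$$J^1_\theta=\frac1{1-e^{-\theta}},\qquad J^2_\theta=\frac{e^{-\theta}E[Y]}{1-e^{-\theta}}.$$
The unique Blackwell optimal policy is action 1 if $E[Y]\le1$, and action 2 otherwise.

**Theorem 3** *In this family, the following hold.*

*(a) For every learning rule, there is an integrable $Y$ for which the probability of naming the Blackwell optimal policy does not tend to 1.*

*(b) Suppose that this probability tends to 1 for every $Y$ with values in $\{0,2\}$. When $\Pr(Y=2)=1/2$, the error probability $e_k$ satisfies $k^{-1}\log e_k\to0$.*

Thus $\kappa=0$ cannot be allowed in Theorem 1(b), and $\omega$ cannot be replaced by a constant in Theorem 1(d). Part (a) reflects the obstruction to testing means found in [18]. Part (b) is a standard change of measure.

**Proof** (a) Suppose that a rule always succeeds. Let
$$Y_b=2-\sum_{l=1}^b2^{-l}Z_l/f_l,$$
where the $Z_l$ are independent Bernoulli variables whose means $f_l$ are chosen recursively. Since $E[Y_b]=1+2^{-b}>1$, there is a time $k_b$ at which the rule names action 2 under $Y_b$ with probability at least $3/4$. Take these times increasing, and set $f_{b+1}=2^{-b-1}/(4k_b)$.

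The limit $Y_\infty$ is integrable and has mean 1, so its answer is action 1. The first $k_b$ samples of $Y_b$ and $Y_\infty$ can be coupled to agree except with probability $k_b\sum_{l>b}f_l\le1/4$. Under $Y_\infty$, the rule therefore errs at every $k_b$ with probability at least $1/2$, a contradiction.

(b) Fix $x\in(1/2,1)$, and let $\Delta(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(1/2)$. Let $a_k$ be the probability of naming action 2 when $\Pr(Y=2)=x$, so that $a_k\to1$. The chain rule and the data-processing inequality give
$$a_k\log(1/e_k)-\log2\le k\Delta(x).$$
Hence $\limsup_kk^{-1}\log(1/e_k)\le\Delta(x)$. Now let $x\downarrow1/2$. ∎

## 6 Conclusions

The adaptive critic of [1] seeks an average optimal policy by means of a guessed discount factor. We replaced the guess by a sweep over real-time discount rates. For finite SMDPs that are communicating or can be restarted, and under the reward moment condition C1, the resulting algorithm learns a Blackwell optimal policy whenever one exists. Under M$_n$, it learns an $n$-discount optimal policy in any case. No learning rule can weaken the required moment of the transition times.

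The guarantees are asymptotic. The time at which they take effect depends on the model and may be very large, and we make no claim about numerical performance. The algorithm also does not try to earn reward while it learns. Practical schedules, and versions for the aggregated state spaces used in revenue management, are left for future work.
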